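# Minimax Error Exponent of Quadratic Discrimination for Large Dimension and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of one observation between two $p$-variate normal populations with unknown means and covariance matrices, when each training sample has size $N$ and $N/p\to c$. The only assumption on the populations is that the Bhattacharyya distance between their covariance matrices is at least $\delta p$. For $c\ge2$ and $\delta$ not exceeding an explicit constant $\delta_c$, we prove that the minimax misclassification probability over all discriminant rules is $\exp\{-p\,\mathcal E(c,\delta)+o(p)\}$, where $\mathcal E$ is given by one-dimensional integrals. The formula holds for every $\delta>0$ if the distance is minimized over rescalings of one covariance matrix. A single affine invariant rule, which does not use $\delta$, attains it. For $1<c<2$ the same results hold within the class of affine invariant rules.

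*Mathematics Subject Classification.* Primary 62H30; secondary 62C20, 60F10.

*Key words and phrases.* Bhattacharyya distance, Large dimension and sample sizes, Least favourable prior, Minimax rule, Misclassification probability, Quadratic discrimination.

## 1. Introduction

Let an observation $\boldsymbol x$ come from one of two normal populations $\Pi_1:\mathrm N_p(\boldsymbol\mu_1,\Sigma_1)$ and $\Pi_2:\mathrm N_p(\boldsymbol\mu_2,\Sigma_2)$. To decide which, we are given independent training samples $\boldsymbol x_{k1},\dots,\boldsymbol x_{kN}$ from $\Pi_k$ $(k=1,2)$. A rule is any measurable, possibly randomized, decision based on these data. Its misclassification probabilities $\mathrm P(2|1)$ and $\mathrm P(1|2)$ are averaged over the training samples.

With known parameters one uses the sign of the quadratic discriminant function (QDF)
$$(\boldsymbol x-\boldsymbol\mu_1)'\Sigma_1^{-1}(\boldsymbol x-\boldsymbol\mu_1)-(\boldsymbol x-\boldsymbol\mu_2)'\Sigma_2^{-1}(\boldsymbol x-\boldsymbol\mu_2)+\log|\Sigma_1\Sigma_2^{-1}|.$$
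Whatever the means are, it satisfies $\mathrm P(2|1)+\mathrm P(1|2)\le e^{-B}$, where
$$B=B(\Sigma_1,\Sigma_2)=\tfrac12\log\bigl|\tfrac12(\Sigma_1+\Sigma_2)\bigr|-\tfrac14\log|\Sigma_1\Sigma_2| \tag{1.1}$$
is the Bhattacharyya distance (Kailath (1967)). Substituting estimates gives the sample quadratic discriminant function (SQDF).

For a common covariance matrix, Matsumoto (2004) found an optimal member of a class containing the W- and Z-rules when the dimension is large. Wakaki (1990) expanded the error of the SQDF for proportional covariance matrices and fixed dimension. Matsumoto and Wakaki [19] treated unrestricted covariance matrices with $p$ comparable to $N$. In their tables the SQDF often errs about half the time, although the QDF does much better. This leaves open how much of the loss is unavoidable.

Later, Yang and Cheng (2018) and Elkhalil et al. (2017) obtained limiting errors of corrected and regularized quadratic rules, and Aoshima and Yata (2019) gave conditions for consistency. Cai and Zhang (2021) obtained minimax rates under sparsity. For finite alphabets, optimal error exponents with training samples go back to Gutman (1989). We know of no determination of the minimax exponent for unrestricted covariance matrices of large dimension.

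The purpose of this paper is to determine it. Put $B_0=\min_{t>0}B(\Sigma_1,t\Sigma_2)$, the distance from proportionality, and define two classes of pairs of populations,
$$\mathcal P(\delta)=\{B\ge\delta p\},\qquad \mathcal P_0(\delta)=\{B_0\ge\delta p\}\subset\mathcal P(\delta).$$
The means are arbitrary, and no sparsity or eigenvalue bound is imposed. We evaluate
$$\mathcal R_p(\mathcal P)=\inf_{\text{rules}}\ \sup_{\mathcal P}\ \max\{\mathrm P(2|1),\mathrm P(1|2)\}.$$

The main difficulty is the lower bound. The full linear group is not amenable, so invariant rules need not be minimax. As in the work of Giri, Kiefer and Stein (1963) on Hotelling's test, we reduce by the triangular group and seek a prior whose Bayes rule is fully invariant. Our construction of such priors uses up $p$ degrees of freedom, while the least favourable spectrum appears to need all $2N$. For $c\ge2$ we recover the deficit from the total positivity of B-splines.

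In Section 2 we state and prove the result. In Section 3 we compare it with the case of known parameters. Three analytic lemmas are proved in the Appendix.

## 2. Minimax error exponent

Throughout, $p\to\infty$ and $N/p\to c\in(1,\infty)$. We put
$$\kappa=c-1,\qquad \gamma=2c-1,\qquad \chi_0=c\log c+\kappa\log\kappa-\gamma\log(\gamma/2).$$
A probability is *negligible* if it is $O(e^{-Cp})$ for every $C$, uniformly in the populations.

### 2.1. The exponent

For $0<\alpha\le1$ and real $y$ define
$$Z_\alpha(y)=\frac{R_\alpha}{(\cosh y)^{\alpha}},\qquad g_\alpha=\frac1\pi\sqrt{(Z_\alpha^2-\kappa^2)_+},\qquad \xi_\alpha=\frac1\pi\arccos\min\Bigl(1,\frac\kappa{Z_\alpha}\Bigr),$$
where $R_\alpha>\kappa$ is determined by $\int g_\alpha\,dy=1$. Let $\Xi_\alpha=\int\xi_\alpha\,dy$ and
$$M(\alpha)=\int g_\alpha(y)\log\cosh y\,dy,\qquad J(\alpha)=\log R_\alpha+\kappa\Xi_\alpha+\kappa\log\kappa-c\log c .$$

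We shall use an elementary inequality. Put $\Upsilon_\kappa(Z)=\max_{0\le\xi\le1}(\pi^{-1}Z\sin\pi\xi-\kappa\xi)$. Since $g\log(g/x)\ge g-x$,
$$g\log\frac{\pi g}{\sin\pi\xi}+\kappa\xi\ \ge\ g+g\log Z-\Upsilon_\kappa(Z)\qquad(g,Z>0,\ 0<\xi<1). \tag{2.1}$$
Note that $\pi g_\alpha=Z_\alpha\sin\pi\xi_\alpha$ and $\Upsilon_\kappa(Z_\alpha)=g_\alpha-\kappa\xi_\alpha$.

**Lemma 2.1.** *$M$ is continuous and strictly decreasing, $M(0+)=\infty$, $M(1)=\chi_0$ and $J(1)=0$. Moreover $J(\beta)\le J(\alpha)+(\beta-\alpha)M(\alpha)$.*

*Proof.* Integrate (2.1) with $(g,\xi,Z)=(g_\alpha,\xi_\alpha,Z_\beta)$. This gives the last inequality, strictly if $\beta\ne\alpha$, and hence the monotonicity. Continuity is clear. As $\alpha\to0$, the normalization forces $R_\alpha\to\kappa$, so $\sup g_\alpha\to0$ and $M\to\infty$.

For $\alpha=1$ take $R_1=c$ and substitute $\tanh y=c^{-1}\sqrt\gamma\cos\phi$, $0<\phi<\pi$. Then
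$$\frac1{\cosh y}=\frac\gamma{2c}\,|1-\gamma^{-1}e^{2i\phi}|,\qquad g_1\,dy=\Bigl(c-\kappa\frac{1-\gamma^{-2}}{|1-\gamma^{-1}e^{2i\phi}|^2}\Bigr)\frac{d\phi}\pi . \tag{2.2}$$
By Poisson's formula the mass is one and $M(1)=\log(2c/\gamma)+\kappa\log(1-\gamma^{-2})=\chi_0$. Finally, $\Xi_1$ as a function of $t=\kappa/c$ has derivative $-1/t$ and vanishes at $t=1$. Thus $\Xi_1=\log(c/\kappa)$ and $J(1)=0$. ∎

For $\delta>0$ let $\alpha=\alpha(\delta)\in(0,1)$ solve $M(\alpha)=2\delta+\chi_0$, and define
$$\mathcal E(c,\delta)=\tfrac12\{J(\alpha)+(1-\alpha)M(\alpha)\}=\max_{0<\beta\le1}\tfrac12\{J(\beta)+(1-\beta)(2\delta+\chi_0)\}. \tag{2.3}$$
Put $\delta_c=\frac12\{M(1/(2c))-\chi_0\}>0$. Our main result is the following.

**Theorem 2.1.** *Let both samples have size $N$, with $N/p\to c\ge2$. Then*
$$\lim_{p\to\infty}-\frac1p\log\mathcal R_p(\mathcal P_0(\delta))=\mathcal E(c,\delta)\qquad(\delta>0),$$
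$$\lim_{p\to\infty}-\frac1p\log\mathcal R_p(\mathcal P(\delta))=\mathcal E(c,\delta)\qquad(0<\delta\le\delta_c).$$
*For every $c>1$ the same limits hold if the infimum is taken over affine invariant rules. In all these cases the rule (2.8) attains the limit.*

It follows from Theorems 2.2 and 2.3 below.

### 2.2. Roots of the two samples

Let $A_1,A_2$ be positive definite $d\times d$ matrices and $\boldsymbol z\in\mathbf R^d$. Let $a_i$ and $b_i$ be the real roots, in increasing order, of
$$|A_1+\boldsymbol z\boldsymbol z'-e^{2a}A_2|=0,\qquad |A_1-e^{2b}(A_2+\boldsymbol z\boldsymbol z')|=0 .$$
If $TT'=A_1+A_2+\boldsymbol z\boldsymbol z'$ is the Cholesky decomposition, then $\tanh a_i$ and $\tanh b_i$ are the eigenvalues of $D_+$ and $D_-$, where
$$D_\pm=T^{-1}(A_1-A_2\pm\boldsymbol z\boldsymbol z')T'^{-1}.$$
Hence $b_1\le a_1\le b_2\le\dots\le a_d$. Let $\xi$ be the indicator of $\bigcup[b_i,a_i]$, and let $\Xi=\sum(a_i-b_i)$.

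In coordinates where $A_1+\boldsymbol z\boldsymbol z'=I$ and $A_2=\mathrm{diag}(e^{-2a_i})$, define the weights $w_i=z_i^2$ and $w_0=1-\sum_{i\ge1} w_i$. Interchanging the samples defines $\tilde w_i$, attached to $b_i$, and $\tilde w_0$. Put
$$\omega_i=\tfrac12(1+e^{2a_i})w_i,\qquad\tilde\omega_i=\tfrac12(1+e^{-2b_i})\tilde w_i,\qquad \Theta(y)=\frac{|A_1-e^{2y}(A_2+\boldsymbol z\boldsymbol z')|}{|A_1+\boldsymbol z\boldsymbol z'-e^{2y}A_2|}.$$
The rank one determinant formula gives $\Theta(y)=1-(1+e^{2y})\sum w_i/(1-e^{2(y-a_i)})$. Therefore, with real constants $C$ and $\tilde C$,
$$\Theta(y)=C+\sum\omega_i\coth(y-a_i),\qquad 1/\Theta(y)=\tilde C-\sum\tilde\omega_i\coth(y-b_i). \tag{2.4}$$
Comparing zeros, poles and the limits $\Theta(-\infty)=w_0$, $\Theta(\infty)=1/\tilde w_0$, we also have
$$\Theta(y)=w_0e^{\Xi}\exp\!\int\!\xi(t)\coth(y-t)\,dt,\qquad w_0\tilde w_0=e^{-2\Xi},\qquad 2\sum\omega_i=w_0(e^{2\Xi}-1). \tag{2.5}$$
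This is the Markov–Krein correspondence (see Kerov (1998)).

Next we compare sample and population distances. For positive definite $V_1,V_2$, let $e^{2u_i}$ be the eigenvalues of $V_1V_2^{-1}$, and put
$$\Phi_{V_1,V_2}(s)=\log\bigl|\tfrac12(e^{-s}V_1+e^sV_2)\bigr|-\tfrac12\log|V_1V_2|=\sum\log\cosh(u_i-s).$$
Thus $2B=\Phi_{\Sigma_1,\Sigma_2}(0)$ and $2B_0=\min\Phi_{\Sigma_1,\Sigma_2}$.

**Lemma 2.2.** *Let $V_k\sim\mathrm W_p(n_k,\Sigma_k)$ be independent, with $n_k/p\to c$. Let $\hat B,\hat B_0$ be the distances computed from $V_1,V_2$. For each $\varepsilon>0$, except with negligible probability,*
$$|2\hat B_0-2B_0-p\chi_0|\le\varepsilon p,\qquad \hat B-\hat B_0\ge\Bigl(1-\frac1{2c}\Bigr)(B-B_0)-\varepsilon p .$$

*Proof.* Let $e_j$ denote the $j$-th elementary symmetric function of the eigenvalues. Suppose that $H>0$ is fixed and $W>0$ is orthogonally invariant. Diagonalizing $H$ shows that $e_j(HW)/e_j(H)$ is a convex combination of identically distributed principal minors of $W$. For $W\sim\mathrm W_p(n_1,I)$ these minors are distributed as $\prod_{i=1}^j\chi^2_{n_1-i+1}$. For $W^{-1}\sim\mathrm W_p(n_2,I)$ they are distributed as $1/\prod_{i=1}^j\chi^2_{n_2-p+i}$. In both products the factors are independent.

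For fixed $t$ we have $\mathrm E(\chi_n^2/n)^t=1+O(1/n)$. Apply Jensen's and Markov's inequalities to each Wishart matrix in turn, with arbitrarily large fixed $|t|$. Outside negligible probability we get, for all $j$ and $q=2j/p-1$,
$$\frac1p\log\frac{e_j(V_1V_2^{-1})}{e_j(\Sigma_1\Sigma_2^{-1})}=\frac1p\sum_{i=1}^j\log\frac{n_1-i+1}{n_2-p+i}+o(1)=\chi_0-\gamma\Lambda(q/\gamma)+o(1), \tag{2.6}$$
where $\Lambda(q)=\frac12\{(1+q)\log(1+q)+(1-q)\log(1-q)\}$.

Let $\varphi=\Phi_{\Sigma_1,\Sigma_2}/p$ and $\psi(q)=\inf_s\{\varphi(s)+qs\}$ for $|q|\le1$. Then $\psi(0)=2B_0/p$ and $\max\psi=2B/p$. We have
$$e^{p\varphi(s)}=2^{-p}e_p^{-1/2}\sum_j e_j\,e^{-(2j-p)s},$$
and $\log e_j$ is concave in $j$ by Newton's inequalities. So $\psi$ is within $p^{-1}\log(p+1)$ of the linear interpolation of $p^{-1}\log(2^{-p}e_p^{-1/2}e_j)$. By (2.6), whose limit vanishes at $j=p$, the sample version satisfies uniformly
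$$\hat\psi(q)=\psi(q)+\chi_0-\gamma\Lambda(q/\gamma)+o(1).$$
Taking $q=0$ proves the first assertion.

Since $\varphi''\le1-\varphi'^2$, the function $\psi+\Lambda$ is concave. Let $q$ maximize $\psi$, and put $\lambda=\gamma/(\gamma+1)=1-1/(2c)$. Then
$$\hat\psi(\lambda q)-\hat\psi(0)\ge\lambda\{\psi(q)-\psi(0)\}+\bigl[\lambda\Lambda(q)-\Lambda(\lambda q)-\gamma\Lambda(\lambda q/\gamma)\bigr]-o(1).$$
The bracket is nonnegative, because $\Lambda(tq)\le t^2\Lambda(q)$ for $0\le t\le1$ and $\lambda^2(1+1/\gamma)=\lambda$. ∎

### 2.3. Upper bound for the misclassification probability

In this subsection take $d=p+1$, $\boldsymbol z=(\boldsymbol x',1)'$, $\boldsymbol z_{kj}=(\boldsymbol x_{kj}',1)'$ and $A_k=\sum_j\boldsymbol z_{kj}\boldsymbol z_{kj}'$.

Divide the line into consecutive cells of length $p^{-1/2}$. For a cell $I$ containing $m_I>0$ of the roots $a_i$, let $w_I$ be their total weight. Add one further cell with count $N+1-d$ and weight $w_0$. Put
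$$L_1=\sum_I m_I\log\frac{m_I}{(N+1)w_I}, \tag{2.7}$$
and define $L_2$ in the same way from $b_i$ and $\tilde w_i$. The rule is
$$\text{assign }\boldsymbol x\text{ to }\Pi_1\text{ if }L_1<L_2,\text{ and to }\Pi_2\text{ otherwise.} \tag{2.8}$$
It is affine invariant. The statistic $L_k$ measures how badly $\boldsymbol x$ fits the $k$-th sample, in the spirit of Gutman (1989). It is a grouped form of the reversed entropy that governs large deviations of spectral measures in Gamboa, Nagel and Rouault (2016).

The following lemma is proved in the Appendix.

**Lemma 2.3.** *Let $\boldsymbol x$ come from $\Pi_1$, let $q$ be the number of terms in (2.7), and let $0<\theta<1$. There is $C_\theta$ such that, for large $p$ and all populations,*
$$\mathrm E[e^{\theta L_1/2}\mid a_1,\dots,a_d]\le(N+1)^{C_\theta q}.$$

The next lemma shows that no observation fits both samples well.

**Lemma 2.4.** *Fix $0<\alpha<1$, and let $\Phi(s)=\sum\log\cosh(a_i-s)$. Uniformly over all data with $A_1,A_2>0$,*
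$$\tfrac12(L_1+L_2)\ge pJ(\alpha)+\Phi(0)-\alpha\min\Phi-o(p).$$

*Proof.* Let $\omega_i^*$ and $\tilde\omega_i^*$ be $\omega_i$ and $\tilde\omega_i$ with each weight replaced by its cell average. We have $w_0\tilde w_0=e^{-2\Xi}$ and
$$\sum\log\frac{(1+e^{2a_i})(1+e^{-2b_i})}4=\sum(\log\cosh a_i+\log\cosh b_i)+\Xi\ge2\Phi(0).$$
Therefore
$$\frac{L_1+L_2}{2d}\ge-\frac1{2d}\sum\log(d^2\omega_i^*\tilde\omega_i^*)+(\kappa-o(1))\Xi+\frac{\Phi(0)}d+\kappa\log\kappa-c\log c-o(1). \tag{2.9}$$

Let $\eta=p^{-1/4}$ and
$$\sigma(y)=-\frac1\pi\operatorname{Im}\coth(y+i\eta)=\frac{\sin2\eta}{\pi(\cosh2y-\cos2\eta)} .$$
Its integral is $1-2\eta/\pi$, its first absolute moment tends to zero, and $\log\sigma$ has Lipschitz constant $O(1/\eta)$. Put $U(y)=\sum\omega_i\sigma(y-a_i)$, $\tilde U(y)=\sum\tilde\omega_i\sigma(y-b_i)$ and $\bar\xi=\sigma*\xi$. By (2.5), $\arg\Theta(y+i\eta)=-\pi\bar\xi(y)$. Multiplying the imaginary parts in (2.4) gives
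$$\pi^2U\tilde U=\sin^2\pi\bar\xi. \tag{2.10}$$

Let $g$ and $\tilde g$ be the probability densities proportional to $\sum\sigma(y-a_i)$ and $\sum\sigma(y-b_i)$. Averaging the weights within cells changes $U$ and $\tilde U$ by factors $\exp O(p^{-1/4})$. The log-sum inequality therefore gives
$$-\frac1d\sum\log(d\omega_i^*)\ge\int g\log\frac gU-o(1),\qquad -\frac1d\sum\log(d\tilde\omega_i^*)\ge\int\tilde g\log\frac{\tilde g}{\tilde U}-o(1).$$
Since $\log(g/\tilde U)$ has Lipschitz constant $O(1/\eta)$,
$$\int\tilde g\log\frac{\tilde g}{\tilde U}\ge\int\tilde g\log\frac g{\tilde U}\ge\int g\log\frac g{\tilde U}-O\Bigl(\frac{\Xi}{d\eta}\Bigr).$$
By (2.10) and $\int\bar\xi\le\Xi$, the sum of the first two terms on the right of (2.9) is at least
$$\int\Bigl(g\log\frac{\pi g}{\sin\pi\bar\xi}+\kappa'\bar\xi\Bigr)dy-o(1),\qquad\kappa'=\kappa-o(1).$$
Apply (2.1) with $\kappa'$ and $Z=Z_\alpha(y-s)$. As $\int\Upsilon_{\kappa'}(Z_\alpha)\to1-\kappa\Xi_\alpha$, the last expression is at least $\log R_\alpha+\kappa\Xi_\alpha-\alpha\Phi(s)/d-o(1)$, uniformly in $s$. ∎

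**Theorem 2.2.** *Let $c>1$. Both misclassification probabilities of (2.8) are at most $\exp\{-p\,\mathcal E(c,\delta)+o(p)\}$. This holds uniformly on $\mathcal P_0(\delta)$ for each $\delta>0$, and uniformly on $\mathcal P(\delta)$ for each $0<\delta\le\delta_c$.*

*Proof.* By symmetry let $\boldsymbol x$ come from $\Pi_1$. Put $\alpha=\alpha(\delta)$ and $Y=\Phi(0)-\alpha\min\Phi\ge(1-\alpha)\Phi(0)$. Counting occupied cells gives
$$q^2=O\Bigl(1+p^{1/2}\sum|a_i|\Bigr)=O\bigl(p^{1/2}(p+Y)\bigr),$$
so $q\log(N+1)=o(1)(p+Y)$. An error implies $L_1\ge(L_1+L_2)/2$. By Lemmas 2.3 and 2.4, its conditional probability given the $a_i$ is at most
$$\exp\bigl[-\tfrac\theta2\{pJ(\alpha)+Y\}+o(1)(p+Y)\bigr]. \tag{2.11}$$

Let $V_1\sim\mathrm W_p(N,\Sigma_1)$ be the centred scatter matrix of the first sample together with $\boldsymbol x$, and let $V_2\sim\mathrm W_p(N-1,\Sigma_2)$ be that of the second sample. Let $\boldsymbol u$ be the difference of their means. A Schur complement gives
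$$\Phi(s)-\Phi_{V_1,V_2}(s)=\log\frac{(N+1)e^{-s}+Ne^s+N(N+1)\boldsymbol u'(e^{-s}V_1+e^sV_2)^{-1}\boldsymbol u}{2\sqrt{N(N+1)}} .$$
This is nonnegative and 1-Lipschitz in $s$. Since $|t|\le\log\cosh t+1$, the minimizer of $\Phi_{V_1,V_2}$ has modulus at most $4\hat B/p+2$. Hence $Y\ge(1-o(1))(2\hat B-2\alpha\hat B_0)-2$.

By Lemma 2.2, outside negligible probability,
$$2\hat B-2\alpha\hat B_0\ge(1-\alpha)(2B_0+p\chi_0)+2\Bigl(1-\frac1{2c}\Bigr)(B-B_0)-3\varepsilon p .$$
The right side is at least $p\{(1-\alpha)(2\delta+\chi_0)-3\varepsilon\}$ on $\mathcal P_0(\delta)$. The same is true on $\mathcal P(\delta)$ if $\alpha\ge1/(2c)$, that is, if $\delta\le\delta_c$. Insert this in (2.11), and let $\varepsilon\to0$ and $\theta\to1$. ∎

### 2.4. A least favourable spectrum

Fix $0<\alpha<1$. Let $\rho$ be the law of $\tau=\tanh y$ when $y$ has density $g_\alpha$. Its support is a compact interval in $(-1,1)$. The following lemma is proved in the Appendix.

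**Lemma 2.5.** *There is a symmetric probability law $\mu$ with a density on $(-1,1)$ such that*
$$h(\tau)=-c\int\log(1-k\tau)\,\mu(dk)$$
*is continuous on $[-1,1]$, and the function*
$$\int\log|\tau-t|\,\rho(dt)+\frac\kappa2\log(1-\tau^2)+h(\tau)$$
*has derivative $-\operatorname{sgn}(y)\sqrt{(\kappa^2-Z_\alpha(y)^2)_+}$ with respect to $y=\operatorname{artanh}\tau$.*

Thus we want a prior under which $D_\pm$ has likelihood close to $\exp\{p\operatorname{tr}h(D)\}$. For real symmetric $p\times p$ matrices with operator norms satisfying $\|K\|\|D\|<1$, put
$$F_m^{(\beta)}(K,D)=\int|I-KUDU^*|^{-\beta m/2}\,dU .$$
Here $dU$ is Haar probability on the orthogonal group for $\beta=1$ and on the unitary group for $\beta=2$. The determinant is positive, and it is affine in each eigenvalue $\tau_i$ of $D$. Hence
$$\Bigl|\frac{\partial}{\partial\tau_i}\log F_m^{(\beta)}\Bigr|\le\frac{\beta m}{2(\|K\|^{-1}-|\tau_i|)}, \tag{2.12}$$
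and likewise with $K$ and $D$ interchanged.

The next lemma is the key to the lower bound. The case $m=2n$ describes the corner of a unitarily invariant matrix, whose relation to B-splines is known (Olshanski (2013)). When the signs are balanced, a smaller $m$ suffices.

**Lemma 2.6.** *Let $-1<k_1<\dots<k_n<0<k_{n+1}<\dots<k_{2n}<1$, where $n\ge p\ge2$. For each integer $m\ge n+p-1$ there is a random diagonal $X$ with $\|X\|\le1$ such that*
$$\mathrm E\,F_m^{(2)}(X,D)=\prod_{l=1}^{2n}|I-k_lD|^{-1}\qquad(\|D\|<1).$$

*Proof.* For a nondecreasing sequence of knots, call the product of $(1-k\tau)^{-1}$ over $r$ consecutive knots $k$ a *window of length $r$*. Let $\phi_1,\dots,\phi_p$ be the windows of length $r_0=2n-p+1$ of the given sequence.

The functions $\phi_i(\tau)\prod_l(1-k_l\tau)$ are polynomials of degree less than $p$. Their values at $1/k_1,\dots,1/k_p$ form a nonsingular triangular matrix. So, with $\Delta$ the Vandermonde product and $C\ne0$,
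$$\det[\phi_i(\tau_j)]=C\,\Delta(\tau)\prod_{j,l}(1-k_l\tau_j)^{-1}. \tag{2.13}$$

Now insert a knot at zero, as in Boehm (1980). If the $i$-th window has end knots $k<0<k'$, multiply it by
$$1=\frac{k'(1-k\tau)-k(1-k'\tau)}{k'-k}.$$
This writes it as a convex combination of windows $i$ and $i+1$ of the new sequence. Otherwise it equals one of these two windows. Thus the old windows are obtained from the new ones by a nonnegative bidiagonal matrix, all of whose minors are nonnegative.

After $r_0-1$ insertions no window contains knots of both signs. The windows are then, in order,
$$\prod_{l=i}^n(1-k_l\tau)^{-1}\quad(1\le i\le n),\qquad\prod_{l=n+1}^{i}(1-k_l\tau)^{-1}\quad(n<i\le2n).$$
Put $r=m-p+1\ge n$. These same functions are also the windows of length $r$ of the sequence with $r-1$ zeros inserted.

A window of length $r$ equals $\int(1-x\tau)^{-r}S_i(x)\,dx$, where $S_i$ is the B-spline on its knots, normalized to have integral one. Consecutive B-splines are totally positive: every minor of $[S_i(x_j)]$ is nonnegative for increasing $x_j$ (de Boor (1976)). By the Cauchy–Binet formula,
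$$\phi_i(\tau)=\int(1-x\tau)^{-r}f_i(x)\,dx,\qquad\det[f_i(x_j)]\ge0\quad(x_1<\dots<x_p),$$
with $f_i$ supported in $[-1,1]$. Andréief's identity gives
$$\det[\phi_i(\tau_j)]=\int_{x_1<\dots<x_p}\det[f_i(x_j)]\det[(1-x_i\tau_j)^{-r}]\,dx .$$
By Gross and Richards (1989), the last determinant is a positive constant times $\Delta(x)\Delta(\tau)F^{(2)}_{r+p-1}(\operatorname{diag}x,\operatorname{diag}\tau)$. Compare with (2.13), cancel $\Delta(\tau)$, and normalize at $\tau=0$. ∎

The following lemma, proved in the Appendix, carries this back to real matrices.

**Lemma 2.7.** *Let $m/p$ and $m'/p$ have a common finite limit greater than one, and let $0<b<1$. Uniformly for $\|K\|\le1$ and $\|D\|\le b$,*
$$2\log F_m^{(1)}(K,D)-\log F_{m'}^{(2)}(K,D)=o(p^2).$$

**Lemma 2.8.** *Let $m/p$ tend to a finite limit that is at least $c+1$. There are diagonal $K_0$ with $\|K_0\|<1$ and constants $C_p$ with the following property. Put*
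$$F(D)=F^{(1)}_m(K_0,D),\qquad G_p(D)=p^{-1}\operatorname{tr}h(D)+C_p-p^{-2}\log F(D).$$
*Then $G_p\ge-o(1)$ uniformly on $\|D\|\le1$. Also $G_p(D_p)\to0$ whenever the spectrum of $D_p$ lies in $\operatorname{supp}\rho$ and its empirical law tends to $\rho$.*

*Proof.* Apply Lemma 2.6 with $n=\lfloor cp\rfloor$, with the midpoint quantiles of $\mu$ as knots, and with an integer $m'=m+o(p)$, $m'\ge n+p-1$. For fixed $b<1$ and $\|D\|\le b$,
$$\log\mathrm E\,F_{m'}^{(2)}(X,D)=2p\operatorname{tr}h(D)+o(p^2).$$

Fix one sequence $D_p$ as in the statement. Divide $[-1,1]^p$ into $(2p)^p$ cubes of side $1/p$, and choose the cube contributing most to the expectation at $D_p$. Let its probability be $e^{-2p^2C_p}$, and let $X_p$ be a point of it. By (2.12), $\log F^{(2)}_{m'}$ varies by $O(p)$ on a cube. Lemma 2.7 now gives
$$p^{-2}\log F_m^{(1)}(X_p,D)\le p^{-1}\operatorname{tr}h(D)+C_p+o(1)\qquad(\|D\|\le b),$$
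with asymptotic equality at $D_p$.

The inequality remains valid for a sequence $b_p\uparrow1$ that increases slowly enough. Take $K_0=b_pX_p$, so that $F(D)=F^{(1)}_m(X_p,b_pD)$. The first assertion follows from the uniform continuity of $h$, and the second from (2.12). ∎

### 2.5. Lower bound for the misclassification probability

We may restrict attention to zero means. In Section 2.2 take $d=p$, $\boldsymbol z=\boldsymbol x$ and $A_k=\sum_j\boldsymbol x_{kj}\boldsymbol x_{kj}'$. Then $(A_1,A_2,\boldsymbol x)$ is sufficient, and $(D_+,T^{-1}\boldsymbol x)$ is a maximal invariant for the lower triangular group with positive diagonal. Let $P_0$ be its law when $\Sigma_1=\Sigma_2=I$.

To a symmetric $K$ with $\|K\|<1$ attach the pair $\Sigma_1=(I-K)^{-1}$, $\Sigma_2=(I+K)^{-1}$.

**Lemma 2.9.** *Let $m=2N-p+2$, $\|K_0\|<1$ and $F=F_m^{(1)}(K_0,\cdot)$. There are priors $\pi_1,\pi_2$ on $K$ under which, for $\boldsymbol x$ from $\Pi_1$ and $\Pi_2$ respectively, the maximal invariant has the laws*
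$$dP_1=F(D_+)\,dP_0/\nu_+,\qquad dP_2=F(D_-)\,dP_0/\nu_-,$$
*where $\nu_\pm$ are normalizing constants. Moreover,*
$$2\mathcal R_p(\mathcal P_0(\delta))\ge\int\min(dP_1,dP_2)-\sum_{k=1}^2\pi_k(B_0<\delta p). \tag{2.14}$$
*For affine invariant rules the same holds with $m=2N+1$, after a uniformly random rotation of the maximal invariant.*

*Proof.* When $K=0$, the factor $T$ is independent of the maximal invariant. Its entries are independent, standard normal below the diagonal, with $T_{ii}^2\sim\chi^2_{2N+2-i}$. For general $K$ and $\boldsymbol x$ from $\Pi_1$, the density of the maximal invariant with respect to $P_0$ is therefore
$$|I-K|^{(N+1)/2}|I+K|^{N/2}\ \mathrm E_T\exp(\tfrac12\operatorname{tr}T'KTD_+). \tag{2.15}$$
For $\Pi_2$, interchange the two exponents and use $D_-$.

We use the following identity, which results from expansion in zonal polynomials (Muirhead (1982), Chapter 7). If $X$ is $p\times p$, $XX'\sim\mathrm W_p(m,I)$, and the law of $X$ is invariant under right rotations, then
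$$\mathrm E\exp(\tfrac12\operatorname{tr}X'K_0XD)=F_m^{(1)}(K_0,D). \tag{2.16}$$

Let $\tilde T$ be lower triangular with positive diagonal and $\tilde T'\tilde T\sim\mathrm W_p(m,I)$. Its entries are independent, standard normal below the diagonal, with $\tilde T_{ii}^2\sim\chi^2_{m-p+i}$. For each $j<p$ append two independent rows which are standard normal in the first $j$ coordinates and zero elsewhere. Call the resulting matrix $Y$.

Absorbing one such row by plane rotations adds one degree of freedom to each of the first $j$ diagonal entries. It preserves independence and the laws of the other entries. Since $m-p+i+2(p-i)=2N+2-i$, we get $Y'Y=T'T$ with $T$ distributed as above.

Put $S=\tilde TT^{-1}$, so that $\|S\|\le1$. As $H$ ranges over the triangular group, the laws of $YH$ form an exponential family whose Gram matrix is complete and sufficient, while $S$ is ancillary. By Basu's theorem $S$ is independent of $T$. (This is a beta–Riesz factorization; compare Hassairi, Lajmi and Zine (2005).)

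Let $O$ be an independent uniform orthogonal matrix, and put $K=S'OK_0O'S$. Then $K$ is independent of $T$, and $T'KT=X'K_0X$ with $X=O'\tilde T$. The law of $X$ is invariant under rotations on both sides, so (2.16) applies. Define $\pi_1$ by dividing the law of $K$ by the determinant factor in (2.15) and normalizing. Define $\pi_2$ similarly. This gives $P_1$ and $P_2$.

The triangular group is solvable and preserves $\mathcal P_0(\delta)$. By the Hunt–Stein theorem (see Bondar and Milnes (1981)), every rule can be replaced by a rule invariant under this group without increasing its maximum errors. Averaging the two errors over the priors gives (2.14).

An affine invariant rule is also unchanged by rotation of the maximal invariant. For such rules take $K=K_0$ and apply (2.16) to $X=TO$. ∎

From now on $K_0$ is the matrix of Lemma 2.8. For $m=2N-p+2$ this requires $2c-1\ge c+1$, that is, $c\ge2$. For $m=2N+1$ it requires only $c>1$.

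We recall the Laplace principle for logarithmic gases (Ben Arous and Guionnet (1997), Hiai and Petz (2006), Saff and Totik (1997)). Let $I$ be a compact interval, let $\Psi$ be weakly continuous on the probability laws on $I$, and let $\lambda_\tau$ be the empirical law of $\tau\in I^p$. Then
$$\frac2{\beta p^2}\log\int_{I^p}|\Delta(\tau)|^\beta e^{\beta p^2\Psi(\lambda_\tau)/2}d\tau\ \to\ \max_\lambda\Bigl\{\iint\log|s-t|\,d\lambda\,d\lambda+\Psi(\lambda)\Bigr\}. \tag{2.17}$$
If $\Psi=2\int V\,d\lambda$, the maximizer is unique. It is the law for which $\int\log|\tau-t|\,\lambda(dt)+V(\tau)$ is constant on the support and no larger elsewhere. Under the normalized integrand, $\lambda_\tau$ falls outside a given neighbourhood of it with probability at most $e^{-\varepsilon p^2}$, for some $\varepsilon>0$ and large $p$. On $[-1,1]$, $V$ may also contain the terms $\log(1\pm\tau)$, with coefficients tending to positive limits.

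**Lemma 2.10.** *Under $P_1$, the empirical spectral law of $D_+$ lies outside any fixed neighbourhood of $\rho$ with negligible probability. Also $G_p(D_+)\to0$ and $p^{-1}\sum(|a_i|-\ell)_+\to0$ in probability, for some constant $\ell$. The same holds for $D_-$ and the $b_i$ under $P_2$.*

*Proof.* Under $P_0$ the eigenvalues of $D_+$ have a Jacobi density. So under $P_1$ their density is proportional to $e^{-p^2G_p}$ times
$$|\Delta(\tau)|\prod_i(1+\tau_i)^{(N-p)/2}(1-\tau_i)^{(N-p-1)/2}e^{ph(\tau_i)}. \tag{2.18}$$
By Lemma 2.5, the maximizer for the gas (2.18) is $\rho$. Restricting the gas to $\operatorname{supp}\rho$ does not change the limit (2.17). Hence Lemma 2.8 shows that the mean of $e^{-p^2G_p}$ under (2.18) is at least $e^{-o(p^2)}$.

The density under $P_1$ is thus at most $e^{-p^2G_p+o(p^2)}$ times the normalized density (2.18). Together with $G_p\ge-o(1)$, this proves the first two assertions.

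For large $\ell$, Lemma 2.5 shows that adding $\frac\kappa2(|y|-\ell)_+$ to the potential changes neither the maximizer nor the maximum. So $\exp\{\frac\kappa2p\sum(|a_i|-\ell)_+\}$ has mean $e^{o(p^2)}$, which gives the third assertion. The proof for $P_2$ is the same. ∎

**Lemma 2.11.** $\displaystyle\liminf_{p\to\infty}\frac1p\log\int\min(dP_1,dP_2)\ge-\tfrac12\{J(\alpha)+(1-\alpha)M(\alpha)\}.$

*Proof.* Since $h$ and $\rho$ are symmetric, we may replace $K_0$ by $-K_0$ and assume $\nu_+\ge\nu_-$. Then $dP_2\ge e^{-\varepsilon p}dP_1$ on the event
$$\mathcal A=\{\log F(D_+)-\log F(D_-)\le\varepsilon p\}.$$
It suffices to bound $P_1(\mathcal A\mid a_1,\dots,a_p)$ from below along an arbitrary deterministic sequence of roots having the three convergence properties of Lemma 2.10.

Given the roots, the weights have the same law as under $P_0$. By rotation invariance of the first sample together with $\boldsymbol x$,
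$$w_i/w_0=\zeta_i^2\Big/\sum_{j=p+1}^{N+1}\zeta_j^2,$$
where the $\zeta_j$ are independent standard normal variables. We change their variances so that $\mathcal A$ becomes typical.

*Step 1: the change of measure.* Put $\Theta_\alpha(y)=\exp\int\xi_\alpha(t)\coth(y-t)\,dt$. As $\xi_\alpha$ is even, Hölder continuous and compactly supported, its boundary values from above are $e^{H-i\pi\xi_\alpha}$, with $H$ odd and continuous. Let $\varrho=e^H/Z_\alpha$ on the support of $g_\alpha$, extended continuously by constants outside it. Cauchy's formula in the variable $e^{2y}$ gives
$$\Theta_\alpha(y)=\cosh\Xi_\alpha+\int\coth(y-t)\varrho(t)g_\alpha(t)\,dt .$$
Evaluating at $y=\infty$ and at $y=i\pi/2$, we obtain
$$\int\varrho g_\alpha=\sinh\Xi_\alpha,\qquad\int\varrho g_\alpha\,(1-\tanh t)\,dt=1-e^{-\Xi_\alpha}. \tag{2.19}$$

Let $Q$ give $\zeta_i$ the variance $v(a_i)$ for $i\le p$ and the variance $v_0$ for $i>p$, where
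$$v(y)=c\varrho(y)(1-\tanh y),\qquad v_0=ce^{-\Xi_\alpha}/\kappa .$$
By (2.19), $\kappa v_0+\int vg_\alpha=c$. Also $v$ is bounded and $|\log v(y)|=O(1+|y|)$. So the relative entropy $\mathrm{KL}$ of $Q$ with respect to the original law satisfies
$$\frac{\mathrm{KL}}p\to-\frac12\Bigl\{\kappa\log v_0+\int g_\alpha\log v\Bigr\}=\tfrac12\{J(\alpha)+(1-\alpha)M(\alpha)\}. \tag{2.20}$$
In the last equality the odd terms $H(y)$ and $y$ of $\log v$ integrate to zero.

*Step 2: the roots under $Q$.* By the law of large numbers, the measure with mass $\omega_i/w_0$ at $a_i$ tends weakly, in probability, to $e^{\Xi_\alpha}\varrho g_\alpha\,dy$. By (2.4), (2.5) and (2.19), it follows that $\Xi\to\Xi_\alpha$, and that $\Theta/(w_0e^\Xi)\to\Theta_\alpha$ for $0<\operatorname{Im}y<\pi/2$. Taking arguments identifies every vague limit of $\xi\,dy$ as $\xi_\alpha\,dy$. Since the masses converge too,
$$\xi\,dy\to\xi_\alpha\,dy\quad\text{weakly, in }Q\text{-probability}. \tag{2.21}$$

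*Step 3: the likelihood ratio.* By (2.16), $\log F$ is a convex symmetric function of the eigenvalues. Let $pH_i$ be its partial derivatives at $\tau_i=\tanh a_i$. Then $H_i$ is nondecreasing in $i$, and
$$p^{-1}\{\log F(D_+)-\log F(D_-)\}\le\sum H_i(\tanh a_i-\tanh b_i). \tag{2.22}$$

Let $\phi$ be continuous with compact support in $(-1,1)$, and let $t$ be small and of either sign. Convexity, $G_p\ge-o(1)$ and $G_p(D_+)\to0$ give
$$\frac tp\sum H_i\phi(\tau_i)\le\int\{h(\tau+t\phi(\tau))-h(\tau)\}\,d\rho+o(1).$$
Hence $p^{-1}\sum H_i\phi(\tau_i)\to\int h'\phi\,d\rho$. By monotonicity, $H_i-h'(\tau_i)\to0$ uniformly for $a_i$ in any compact interval $I$ on which $g_\alpha>0$. The spacings of the roots near $I$ tend to zero. By (2.21), the terms of (2.22) with $a_i\in I$ therefore sum in the limit to
$$\int_Ih'(\tanh y)(\cosh y)^{-2}\xi_\alpha(y)\,dy,$$
which is zero for symmetric $I$.

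By (2.12), each remaining term is $O(e^{2\Xi}(a_i-b_i))$. Their sum is thus at most a constant times $\int_{I^c}\xi_\alpha+o(1)$, and this is arbitrarily small for a suitable $I$. So $Q(\mathcal A)\to1$.

The entropy inequality $\log P_1(\mathcal A\mid a)\ge-(\mathrm{KL}+\log2)/Q(\mathcal A)$ and (2.20) now prove the lemma, since $\varepsilon$ is arbitrary. ∎

**Theorem 2.3.** *If $c\ge2$ and $\delta>0$, then*
$$\mathcal R_p(\mathcal P(\delta))\ge\mathcal R_p(\mathcal P_0(\delta))\ge\exp\{-p\,\mathcal E(c,\delta)-o(p)\},$$
*even if the means are known to be zero. For affine invariant rules this holds for every $c>1$.*

*Proof.* Take $\delta'>\delta$ and carry out the construction with $\alpha=\alpha(\delta')$. The functional $\lambda\mapsto\min_s\int\log\cosh(y-s)\,\lambda(dy)$ is weakly lower semicontinuous. At the even density $g_\alpha$ it equals $M(\alpha)=2\delta'+\chi_0$.

Consider the two scatter matrices with $\boldsymbol x$ added to its own sample. By Lemma 2.10 they satisfy $2\hat B_0/p\ge2\delta'+\chi_0-\varepsilon$ outside negligible probability. Lemma 2.2, applied conditionally on $K$, then shows that $\pi_k(B_0<\delta p)$ is negligible.

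By (2.14) and Lemma 2.11, the bound holds with $\mathcal E(c,\delta')$. Let $\delta'\downarrow\delta$ and use the continuity of (2.3). ∎

## 3. Comparison and comments

With known parameters the QDF guarantees the exponent $\delta$. The following formulas show how much of it survives estimation.

**Corollary 3.1.** *For $c>1$, the function $\mathcal E(c,\cdot)$ is convex, and $0<\mathcal E(c,\delta)<\delta$. With $\mathrm{Li}_2(x)=\sum_{j\ge1}x^j/j^2$,*
$$\lim_{\delta\to0}\frac{\mathcal E(c,\delta)}{\delta^2}=\frac2{c\,\mathrm{Li}_2(\gamma^{-2})},\qquad\lim_{\delta\to\infty}\{\delta-\mathcal E(c,\delta)\}=\frac12\Bigl\{\gamma\log\frac\gamma{\gamma-1}-1\Bigr\}.$$

*Proof.* By (2.3) and Lemma 2.1, $\mathcal E$ is convex, has derivative $1-\alpha(\delta)\in(0,1)$, and vanishes at $0+$.

The zeros of $Z_\alpha^2-\kappa^2$ are simple, so we may differentiate $\int g_\alpha=1$ and $M(\alpha)$ under the integral sign. In the notation of (2.2), $Z_1^2\,dy/(\pi^2g_1)=c\,d\phi/\pi$. Hence $-M'(1)$ is $c$ times the variance of $\log\cosh y$ for uniform $\phi$. By (2.2) this variance is $\frac12\mathrm{Li}_2(\gamma^{-2})$, which gives the first limit.

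As $\alpha\to0$, we have $R_\alpha\to\kappa$ and $\kappa\Xi_\alpha\to1$, so $J(0+)=1+c\log(\kappa/c)$. By (2.3), $\mathcal E-\delta\to\frac12\{J(0+)+\chi_0\}$. ∎

Thus, for $c\ge2$ and weakly separated covariance matrices, the guaranteed exponent falls from $\delta$ to order $\delta^2$. No bias correction, shrinkage or other modification of the SQDF avoids this in the worst case. On $\mathcal P_0(\delta)$ the loss in the exponent stays bounded as $\delta$ grows.

Several cases are not settled here. We have not treated unequal sample sizes, and the means enter only as nuisance parameters. For $1<c<2$ we have not excluded a better rule that is not affine invariant. For $\delta>\delta_c$, Theorem 2.3 bounds the exponent on $\mathcal P(\delta)$ by $\mathcal E(c,\delta)$, but we do not claim equality.

## A. Appendix – Proofs of three lemmas

**Proof of Lemma 2.3.** Put $n=N+1$. Let $X$ be the $n\times d$ matrix with rows $\boldsymbol z',\boldsymbol z_{11}',\dots,\boldsymbol z_{1N}'$. In the coordinates that define the weights, its columns are orthonormal. Grouping them by cells, and adding their orthogonal complement, splits $\mathbf R^n$ into $q$ orthogonal subspaces of dimensions $m_I$. The $w_I$ are the squared lengths of the projections of the first coordinate vector.

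The law of $X$ is invariant under rotations fixing $\boldsymbol\iota=n^{-1/2}(1,\dots,1)'$, and these do not change the roots $a_i$. We may therefore fix the subspaces and replace the coordinate vector by $\boldsymbol e$, uniform on $\{|\boldsymbol e|=1,\ \boldsymbol e'\boldsymbol\iota=n^{-1/2}\}$.

Split each subspace into a line containing the projection of $\boldsymbol\iota$ and the complement of that line. By the log-sum inequality this can only increase (2.7). Let $\boldsymbol t,\boldsymbol s\in\mathbf R^q$ be the coordinates of $\boldsymbol e$ and $\boldsymbol\iota$ along the lines. Then $|\boldsymbol s|=1$, $\boldsymbol s'\boldsymbol t=n^{-1/2}$, and
$$L_1\le-\sum_I\log t_I^2-(n-q)\log(1-|\boldsymbol t|^2)+L' .$$
Here $L'$ is independent of $\boldsymbol t$. It is the analogue of (2.7) for a uniform unit vector in $\mathbf R^{n-q}$, with nonzero block sizes $2r_I$ and $r=\sum r_I$. The Dirichlet integral gives
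$$\mathrm Ee^{\theta L'/2}=\frac{\Gamma(r)}{\Gamma((1-\theta)r)}\prod_I\Bigl(\frac{r_I}r\Bigr)^{\theta r_I}\frac{\Gamma((1-\theta)r_I)}{\Gamma(r_I)}\le C^q .$$
Indeed, by Stirling's formula, $\Gamma((1-\theta)x)/\Gamma(x)$ is within constant factors of $(e/x)^{\theta x}(1-\theta)^{(1-\theta)x}$ for $x\ge1/2$.

On its hyperplane, $\boldsymbol t$ has density at most $Cn^{q/2}(1-|\boldsymbol t|^2)^{(n-q-2)/2}$. Since $n-q\to\infty$, this absorbs the factor $(1-|\boldsymbol t|^2)^{-\theta(n-q)/2}$. It remains to integrate $\prod|t_I|^{-\theta}$ over the part of the hyperplane inside the unit ball.

At each point some $I$ has $|s_It_I|\ge n^{-3/2}$, so both $|s_I|$ and $|t_I|$ are at least $n^{-3/2}$. Using the other coordinates as parameters there, we bound the integral by $qn^3\{2/(1-\theta)\}^{q-1}$. ∎

**Proof of Lemma 2.5.** For $\operatorname{Im}z>0$, define with principal branches
$$s(z)=\{R_\alpha^2(1-z^2)^\alpha-\kappa^2\}^{1/2},\qquad\Omega(z)=\frac{\kappa z-is(z)}{1-z^2}.$$
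The expression in braces is real only on the imaginary axis, where it is positive. So $\Omega$ is analytic and $\operatorname{Re}s>0$.

On $\operatorname{supp}\rho$, the boundary value $-\pi^{-1}\operatorname{Im}\Omega$ is the density of $\rho$. On the rest of $(-1,1)$, $\Omega$ is real and $is=\operatorname{sgn}(y)\sqrt{\kappa^2-Z_\alpha^2}$. For real $|u|>1$,
$$f(u):=\pi^{-1}\operatorname{Im}\Omega(u)=\frac{\operatorname{Re}s(u)}{\pi(u^2-1)}$$
is positive and even.

Further, $\Omega(z)=O(|z\mp1|^{\alpha-1})$ near $\pm1$, and $\Omega(z)=-\kappa/z+O(|z|^{\alpha-2})$ at infinity. Cauchy's formula therefore gives
$$\Omega(z)=\int\frac{\rho(dt)}{z-t}+\int_{|u|>1}\frac{f(u)\,du}{u-z},\qquad\int f=\kappa+1=c .$$
Let $\mu$ be the image of $c^{-1}f(u)\,du$ under $u\mapsto1/u$. The second integral is then $h'(z)$. It is $O(|z\mp1|^{\alpha-1})$ near $\pm1$, so $h$ is continuous on $[-1,1]$. Taking real parts on $(-1,1)$ and using $d\tau/dy=1-\tau^2$ gives the stated derivative. ∎

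For Lemma 2.7 we use the following result.

**Theorem A.1** (Guionnet and Zeitouni (2002)). *Let $A_p,B_p$ be real diagonal matrices of bounded norm whose empirical spectral laws converge. Then*
$$\frac2{\beta p^2}\log\int\exp\Bigl(\frac{\beta p}2\operatorname{tr}A_pUB_pU^*\Bigr)dU$$
*converges. The limit depends only on the two limiting laws, and it is the same for $\beta=1$ and $\beta=2$.*

On bounded sets these quantities are uniformly Lipschitz in $p^{-1}\sum|\cdot|$ of the ordered eigenvalues. Hence the limit is weakly continuous and the convergence is uniform.

**Proof of Lemma 2.7.** By compactness we may assume that the spectral laws of $K$ and $D$ converge. Replace $K$ and $D$ by $\sqrt b\,K$ and $D/\sqrt b$, and put
$$H_1=\tfrac12(I-K)(I+K)^{-1},\qquad H_2=\tfrac12(I-D)(I+D)^{-1}.$$
Their spectra lie in a fixed compact subset of $(0,\infty)$, and
$$|I-KUDU^*|=|I+K|\,|I+D|\,|H|,\qquad H=H_1+UH_2U^* .$$
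The first two factors contribute only $o(p^2)$ to the difference in the lemma. For the third, the Wishart integral shows that $|H|^{-\beta m/2}$ is the ratio of
$$\int_{Y>0}|Y|^{\beta(m-p+1)/2-1}\exp\bigl(-\tfrac{\beta p}2\operatorname{tr}YH\bigr)\,dY$$
to its value at $H=I$. Here $m$ stands for $m'$ when $\beta=2$.

Since $\lim m/p>1$, the extreme eigenvalues of this Wishart matrix stay in a fixed compact interval of $(0,\infty)$ with probability at least $1/2$, uniformly in $U$. So we may restrict the spectrum of $Y$ to that interval, at the cost of a factor of at most two.

Average over $U$ and over the eigenvectors of $Y$. The integrand becomes $|\Delta(y)|^\beta\prod y_i^{\beta(m-p+1)/2-1}$ times the two integrals of Theorem A.1 for $(-Y,H_1)$ and $(-Y,H_2)$. By that theorem and (2.17), $2/(\beta p^2)$ times the logarithm of the averaged ratio has a limit that does not depend on $\beta$. ∎

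## Reference

[1] M. Aoshima and K. Yata, High-dimensional quadratic classifiers in non-sparse settings, *Methodol. Comput. Appl. Probab.*, **21** (2019), 663–682.

[2] G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Related Fields*, **108** (1997), 517–542.

[3] W. Boehm, Inserting new knots into B-spline curves, *Computer-Aided Design*, **12** (1980), 199–201.

[4] J. V. Bondar and P. Milnes, Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups, *Z. Wahrsch. Verw. Gebiete*, **57** (1981), 103–128.

[5] C. de Boor, Total positivity of the spline collocation matrix, *Indiana Univ. Math. J.*, **25** (1976), 541–551.

[6] T. T. Cai and L. Zhang, A convex optimization approach to high-dimensional sparse quadratic discriminant analysis, *Ann. Statist.*, **49** (2021), 1537–1568.

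[7] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri and M.-S. Alouini, A large dimensional study of regularized discriminant analysis classifiers, arXiv:1711.00382, 2017.

[8] F. Gamboa, J. Nagel and A. Rouault, Sum rules via large deviations, *J. Funct. Anal.*, **270** (2016), 509–559.

[9] N. Giri, J. Kiefer and C. Stein, Minimax character of Hotelling's $T^2$ test in the simplest case, *Ann. Math. Statist.*, **34** (1963), 1524–1535.

[10] K. I. Gross and D. St. P. Richards, Total positivity, spherical series, and hypergeometric functions of matrix argument, *J. Approx. Theory*, **59** (1989), 224–246.

[11] A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical integrals, *J. Funct. Anal.*, **188** (2002), 461–515. Addendum, **216** (2004), 230–241.

[12] M. Gutman, Asymptotically optimal classification for multiple tests with empirically observed statistics, *IEEE Trans. Inform. Theory*, **35** (1989), 401–408.

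[13] A. Hassairi, S. Lajmi and R. Zine, Beta-Riesz distributions on symmetric cones, *J. Statist. Plann. Inference*, **133** (2005), 387–404.

[14] F. Hiai and D. Petz, Large deviations for functions of two random projection matrices, *Acta Sci. Math. (Szeged)*, **72** (2006), 581–609.

[15] T. Kailath, The divergence and Bhattacharyya distance measures in signal selection, *IEEE Trans. Commun. Technol.*, **15** (1967), 52–60.

[16] S. Kerov, Interlacing measures, *Amer. Math. Soc. Transl. Ser. 2*, **181** (1998), 35–83.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[18] C. Matsumoto, An optimal discriminant rule in the class of linear and quadratic discriminant functions for large dimension and samples, *Hiroshima Math. J.*, **34** (2004), 231–250.

[19] C. Matsumoto and H. Wakaki, Asymptotic expansion of the quadratic discriminant function for large dimension and samples, preprint.

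[20] G. Olshanski, Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines, *J. Lie Theory*, **23** (2013), 1011–1022.

[21] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[22] H. Wakaki, Comparison of linear and quadratic discriminant functions, *Biometrika*, **77** (1990), 227–229.

[23] Q. Yang and G. Cheng, Quadratic discriminant analysis under moderate dimension, arXiv:1808.10065, 2018.
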